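\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\mx}{\mathbf{X}}
\newcommand{\my}{\mathbf{Y}}
\newcommand{\mz}{\mathbf{Z}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{A Sharp Bound on the Number of Genome Scans in Gaussian Partially Functional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the cost of selecting genetic variants in a regression that adjusts for an image. \citet{li2022} fit such a regression by an algorithm that scans the genotype matrix once per iteration. They report $O(\log R)$ iterations, where $R$ is the ratio of the largest to the smallest genetic effect. We determine how many scans are needed by any procedure that reads the $p$ columns in a fixed order with a memory budget between $n^2$ and $p/n^3$. Our model is Gaussian, with independent variants, a known image covariance, smoothness $r>1/2$, and gene--image canonical correlations at most $\rho\in(0,1)$. The noise level is $\sigma=n^{-\gamma}$ with $0\le\gamma<r-1/2$, the sparsity $J$ and the ratio $R$ scale as powers of $n$, and the effects exceed the detection limit by a power of $\log p=n^{o(1)}$. There is a critical sparsity $J_*=n\sigma^{2/(4r-1)}$. If $J$ is polynomially smaller than $J_*$, a bounded number of scans recovers the support. If it is polynomially larger, the optimal number is asymptotic to
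\[
\log\min\big\{R\,(J/J_*)^{1/2},\,(J/J_*)^{2r}\big\}\Big/\log\frac{1+\sqrt{1-\rho^2}}{1-\sqrt{1-\rho^2}} .
\]
The lower bound allows unlimited computation, and a polynomial-time algorithm attains it. The growth is caused by the dependence of the image on the genes: without that dependence, a bounded number of scans suffices in both regimes.
\end{abstract}

\section{Introduction}

Imaging genetic studies record millions of single-nucleotide polymorphisms (SNPs), a brain image and a clinical outcome for each subject. A variant may act on the outcome directly or through the brain, and a joint regression is used to separate the two routes. The genotypes are by far the largest part of the data. The cost of the analysis is therefore governed by the number of times that they are read. We call one reading a \emph{scan}.

Our aim is to find the smallest number of scans that identifies the variants with a direct effect. Following \citet{li2022}, we consider the high-dimensional Partially Functional Linear Model (PFLM)
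\begin{equation}\label{model}
Y_i=X_i^T\beta+\int_{\mathcal T}Z_i(t)\xi(t)\,dt+\epsilon_i,\qquad i=1,\ldots,n .
\end{equation}
Here $X_i\in\mathbb R^p$ holds the genetic variables, $\beta$ has at most $J$ nonzero entries, $Z_i$ is the image, and $\xi$ belongs to a reproducing kernel Hilbert space $\cH$ with kernel $K$. \citet{li2022} profile out $\xi$ and estimate $\beta$ by functional support detection and root finding (FSDAR). Each iteration of FSDAR is a scan. Their complexity analysis uses a bound of $O(\log R)$ iterations, where $R$ is the ratio of the largest to the smallest nonzero $|\beta_j|$. We ask how far this count can be reduced by any method.

The related literature falls into three groups. The first gives upper bounds for particular algorithms, such as hard thresholding pursuit \citep{foucart2011}. The closest work is that of \citet{huang2017} on the linear-model version of FSDAR. Their Corollaries 3.1 and 3.2 give $O\{\log(\sqrt J R)\}$ iterations when the sparse eigenvalues of the design are sufficiently close to one, and $O(\log R)$ iterations under a mutual coherence condition. The second group gives lower bounds for first-order methods, either in the worst case \citep{nemirovsky1983,nesterov2004} or for an independent Gaussian design and a fixed number of iterations \citep{celentano2020}. The third limits memory or communication. \citet{steinhardt2015} and \citet{dagan2019} treat regression when the subjects arrive in a stream, and a recent preprint determines the total communication needed when the features are divided among machines \citep{feature2026}. For the PFLM itself, \citet{lv2021} study rates of estimation and randomized sketches of the kernel matrix. We know of no earlier lower bound on the number of scans in this model.

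In this paper we find that number, including its leading constant, for a Gaussian PFLM with independent SNPs and a known image covariance. The procedures read the columns in a fixed order with limited memory, and the noise level $\sigma$, the sparsity and $R$ scale as powers of $n$. The answer changes at $J_*=n\sigma^{2/(4r-1)}$, where $r$ is the smoothness index of the functional part. Polynomially below $J_*$, a bounded number of scans suffices. Polynomially above $J_*$, which is possible only when $\sigma$ tends to zero, order $\log n$ scans are necessary even for $R=2$. The optimal number then grows linearly in $\log R$ up to a cap set by $r$.

The reason is that adjustment for a heritable image makes independent SNPs dependent. Their direct and indirect effects can cancel along a chain, so that each group of causal SNPs becomes visible only after the preceding group has been found. Testing every SNP against the image can expose the whole chain at once, unless its links lie in unknown high-frequency directions. Smoothness of $\xi$ limits the signal that such directions can carry. The balance between these two effects gives $J_*$.

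Section \ref{sec:problem} states the model and the questions. Section \ref{sec:est} presents the algorithm and the two main theorems. Section \ref{sec:example} constructs the design behind the lower bound, and Section \ref{sec:disc} discusses the scope of the results. All proofs are in the supplementary material at the end of the paper.

\section{Model and Problem Description}\label{sec:problem}

Let $Z$ be a centered Gaussian process with a known covariance operator $C_Z$, and let the integral operator $K$ be injective. As in \citet{cai2012}, smoothness is measured by the eigenpairs $(s_k,\varphi_k)$ of $K^{1/2}C_ZK^{1/2}$. We take $s_k=k^{-2r}$ with $r>1/2$. The scores $U_k=s_k^{-1/2}\langle K^{1/2}Z,\varphi_k\rangle$ are independent standard normal variables, and observing them is equivalent to observing $Z$. Model \eqref{model} with $\|\xi\|_{\cH}\le1$ becomes
\begin{equation}\label{seq}
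Y=X^T\beta+\sum_{k\ge1}\theta_kU_k+\epsilon,\qquad \sum_{k\ge1}k^{2r}\theta_k^2\le1 .
\end{equation}
Let $\Gamma_{kj}=\Cov(U_k,X_j)$. The operator norm $\|\Gamma\|$ is the largest canonical correlation between the image and the genes. Let $S$ be the support of $\beta$. Fix $\rho,\alpha\in(0,1)$, $\nu\ge0$ and $0\le\gamma<r-1/2$. The subjects are independent and identically distributed, and we impose the following conditions.
\begin{itemize}
\item[(C1)] $(X,U)$ is jointly Gaussian, $X\sim N(0,I_p)$, and $\|\Gamma\|\le\rho$.
\item[(C2)] Model \eqref{seq} holds, with $\epsilon\sim N(0,\sigma^2)$ independent of $(X,U)$ and $\sigma=n^{-\gamma}$.
\item[(C3)] $|S|\le J=\lfloor n^\alpha\rfloor$, and $b\le|\beta_j|\le Rb$ for $j\in S$, where $R=2n^\nu$ and $b=\sigma(\log p)^4/\sqrt n$.
\end{itemize}
Write $\Theta$ for the set of triples $(\beta,\theta,\Gamma)$ that satisfy (C1)--(C3). All three components are unknown.

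Let $\mx_j\in\mathbb R^n$ be the $j$th column of the design. A \emph{procedure with $L$ scans and budget $M$} has free access to the responses $\my$, the images $\mz$ and a random seed. It visits $\mx_1,\ldots,\mx_p$ in this order, $L$ times, and carries a register of $M$ bits and a cache. At each visit it sees the current column, the register and the cache. It also sees the contents that the register and cache had at its earlier visits to the same column. By an arbitrary measurable rule, it rewrites the register and decides whether to copy the column, exactly and with its index, into the cache. At most $M$ columns may be copied in total. At the end it reports a set $\widehat S$, computed from $\my$, $\mz$, the seed, the register and the cache. We assume
\begin{itemize}
\item[(C4)] $\log p=n^{o(1)}$ and $n^2\le M\le p/n^3$.
\end{itemize}

In finite precision, an iteration of FSDAR is one scan with a register of $O(nJ)$ machine words. Coordinate descent and approximate message passing also fit the definition, because the variables attached to a SNP can be recomputed from the earlier visits to it.

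We address three questions.
\begin{itemize}
\item[(Q1)] When can $O(\log R)$ be replaced by a constant?
\item[(Q2)] When it cannot, what is the smallest possible number of scans?
\item[(Q3)] How much of this cost is due to the effect of the genes on the image?
\end{itemize}

\section{Estimation Procedure and Its Optimality}\label{sec:est}

\subsection{Estimation Algorithm}

We begin with notation. Put $\omega=\log p$, $m=\lfloor n/\omega^2\rfloor$ and $h=\omega^3/\sqrt n$, so that $b=\omega h\sigma$. Let $D$ be the smallest power of two with $D^{-r}\le\sigma/\sqrt n$, and let $\cD=\{1,2,4,\ldots,D\}$. Since $\gamma<r-1/2$, we have $D=o(m)$. Write $U_{\le d}=(U_1,\ldots,U_d)^T$. Form $\lfloor\omega^2\rfloor$ disjoint batches of $m$ subjects. Each operation below uses a batch that has not been used before, and its vectors are restricted to that batch.

The first operation tests the SNPs against the image. Let $\Pi_d$ be the projection of $\mathbb R^m$ onto the span of the first $d$ score vectors, and define
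\begin{equation}\label{A}
A=\big\{j:\ \|\Pi_d\mx_j\|^2-d\ge mh^2\sqrt d/8\ \text{ for some }d\in\cD\big\}.
\end{equation}
The columns in $A$ are cached, but they do not yet enter the regression.

The second operation enlarges an active set $B$, whose columns are also cached. Given candidates $\cC$, cutoffs $\cD'\subseteq\cD$ and a threshold $\eta$, the operation $\mathrm{Step}(\cC,\cD',\eta)$ regresses $Y$ on $(X_B,U_{\le d})$ by least squares for each $d\in\cD'$. Let $\mathbf r_d$ be the residual vector and $m_d=m-|B|-d$. The step adds to $B$ every $j\in\cC$ such that
\[
|\mx_j^T\mathbf r_d|\ge\eta\sqrt{m_d}\,\|\mathbf r_d\|\quad\text{for some }d\in\cD'.
\]
A step with $\cC=[p]=\{1,\ldots,p\}$ costs one scan. A step with $\cC=A$ costs none.

We combine steps in two ways. A \emph{round} is $\mathrm{Step}([p],\cD,h)$ followed by $N_0$ repetitions of $\mathrm{Step}(A,\{D\},h)$, where
\[
\mu=1-\rho^2,\qquad N_0=\lceil4\mu^{-1}\log(JR^2/\mu)\rceil+1 .
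\]
An \emph{epoch} consists of $\mathrm{Step}([p],\{D\},\Lambda^th)$ for $t=0,\ldots,T-1$, where $T$ and $\Lambda$ are constants. Algorithm \ref{alg} gives the whole procedure. It stops with an arbitrary answer if $|B|>m/4$ or the budget is exceeded.

\begin{algorithm}[h]
\caption{Image-assisted support detection}\label{alg}
\begin{algorithmic}[1]
\Require Integers $N_1,N_2,T$ and a constant $\Lambda\ge2$; set $B=\emptyset$.
\State During the first scan made below, also form the set $A$ in \eqref{A}.
\State Perform $N_1$ rounds.
\State Perform $N_2$ epochs.
\State Perform one more round.
\State On a new batch, regress $Y$ on $(X_B,U_{\le D})$ to obtain $\widehat\beta_B$.
\Ensure $\widehat S=\{j\in B:|\widehat\beta_j|>b/2\}$.
\end{algorithmic}
\end{algorithm}

Thresholding of residual correlations is taken from iterated screening \citep{fan2008} and stagewise pursuit \citep{donoho2012}, and the final cleaning step follows \citet{wasserman2009}. The features that give the optimal count are the reserve set $A$, the simultaneous use of all cutoffs, and the rising thresholds within an epoch.

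\subsection{Computational Complexity}

Algorithm \ref{alg} makes $N_1+N_2T+1$ scans and runs in polynomial time. Define
\[
\alpha_*=1-\frac{2\gamma}{4r-1},\qquad
\zeta=\min\{\alpha-\alpha_*+2\nu,\ 4r(\alpha-\alpha_*)\},\qquad
Q=\frac{1+\sqrt{1-\rho^2}}{1-\sqrt{1-\rho^2}} ,
\]
so that $J_*=n^{\alpha_*}$.

\begin{theorem}\label{thm:upper}
Assume (C1)--(C4). In each of the following cases, the inputs of Algorithm \ref{alg} can be chosen so that $P(\widehat S=S)\to1$ uniformly over the stated parameters.
\begin{itemize}
\item[(i)] If $\alpha<\alpha_*$, a number of scans that does not depend on $n$ suffices on $\Theta$.
\item[(ii)] If $\alpha\ge\alpha_*$, then for every $\varepsilon>0$, at most $(\zeta+\varepsilon)\log n/(2\log Q)$ scans suffice on $\Theta$.
\item[(iii)] For every $\alpha$, a bounded number of scans suffices on the part of $\Theta$ where $\Gamma=0$.
\item[(iv)] If $\gamma=0$, one scan suffices on the part of $\Theta$ where $\|\beta\|$ is at most a fixed constant.
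\end{itemize}
\end{theorem}

The next theorem shows that no procedure in our class improves on part (ii), even if it only has to return a short list containing $S$.

\begin{theorem}\label{thm:lower}
Assume (C1)--(C4), and let $\alpha>\alpha_*$ and $0<\varepsilon<\zeta$. Every procedure with budget $M$ that makes at most $(\zeta-\varepsilon)\log n/(2\log Q)$ scans and reports at most $M$ indices satisfies
\[
\inf_{\Theta}P(S\subseteq\widehat S)\le n^{-3(1-\alpha)/2+o(1)} .
\]
\end{theorem}

Let $L^*$ be the smallest number of scans with which some procedure of budget $M$ achieves $\inf_\Theta P(\widehat S=S)\ge1/2$. Then $L^*=O(1)$ for $\alpha<\alpha_*$, whereas for $\alpha>\alpha_*$,
\begin{equation}\label{main}
L^*=\{1+o(1)\}\,\frac{\log\min\{R\,(J/J_*)^{1/2},\ (J/J_*)^{2r}\}}{\log Q}.
\end{equation}
This answers (Q1) and (Q2) away from the boundary $\alpha=\alpha_*$. Theorem \ref{thm:upper}(iii) answers (Q3): all of the growth in \eqref{main} comes from the dependence between genes and image.

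Above the critical sparsity, the term $\log R$ cannot be removed, and its exact coefficient is $1/\log Q$ until $R$ reaches $(J/J_*)^{2r-1/2}$. Moreover, $L^*$ has order $\log n$ when $R=2$. This holds for every fixed $\rho>0$, although the covariance of $(X,U)$ has its spectrum in $[1-\rho,1+\rho]$. Hence the conditions for any bound in terms of $R$ alone must exclude the nearly orthogonal designs of Section \ref{sec:example}. The bound of \citet{li2022} is proved in a supplement that we have not consulted, and we do not claim that it fails under the conditions assumed there.

\section{A Least Favorable Design}\label{sec:example}

Theorem \ref{thm:lower} is proved by averaging over the following random choice of parameters. Put
\begin{equation}\label{Epm}
\cE_-=\sigma^{8r/(4r-1)}=n^{-4r(1-\alpha_*)},\qquad
\cE_+=n^\zeta\cE_-=\min\{n^{\alpha+2\nu-1}\sigma^2,\ n^{-4r(1-\alpha)}\}.
\end{equation}

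\begin{example}\label{ex}
Let $\delta=\varepsilon/3$ and $L=\lfloor(\zeta-\varepsilon)\log n/(2\log Q)\rfloor$. Define $\phi>0$ by $\cosh\phi=1/\rho$, so that $\exp(2\phi)=Q$. For $\ell=1,\ldots,L+1$, set
\[
a_\ell=a\sinh\{(2L-2\ell+3)\phi\},\qquad t_\ell=-a\sinh\{(2L-2\ell+2)\phi\},
\]
where $a>0$ is determined by $a_{L+1}^2=n^\delta\cE_-$. Note that $t_{L+1}=0$. Let
\[
k_\ell=\Big\lfloor\min\Big\{\frac J{L+1},\frac{a_\ell^2}{b^2}\Big\}\Big\rfloor\quad(\ell\le L+1),\qquad
d_\ell=\lceil(n/k_{\ell+1})^2\rceil\quad(\ell\le L).
\]

Divide the first $d_1+\cdots+d_L$ scores into consecutive bands of lengths $d_1,\ldots,d_L$. Let $u_\ell$ be supported on band $\ell$, with independent entries that take the values $\pm d_\ell^{-1/2}$ with equal probability.

Put $s=\sum_\ell k_\ell$ and $q=\lfloor p/s\rfloor$. Divide the first $sq$ columns into $s$ consecutive segments of length $q$. Assign level $L+1$ to the first $k_{L+1}$ segments, level $L$ to the next $k_L$, and so on down to level 1. Choose one causal SNP uniformly from each segment. All random choices are independent. Let $S_\ell$ be the set of causal SNPs of level $\ell$, and let $v_\ell=k_\ell^{-1/2}1_{S_\ell}$. Finally, set
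\[
\beta=\sum_{\ell=1}^{L+1}a_\ell v_\ell,\qquad
\theta=\sum_{\ell=1}^{L}t_\ell u_\ell,\qquad
\Gamma=\frac\rho2\sum_{\ell=1}^{L}u_\ell(v_\ell+v_{\ell+1})^T .
\]
\end{example}

The identity $\sinh(x+\phi)+\sinh(x-\phi)=2\rho^{-1}\sinh x$ gives, conditionally on the parameters,
\begin{equation}\label{cancel}
\Cov(U,Y)=\theta+\Gamma\beta=0,\qquad \Cov(X,Y)=\beta+\Gamma^T\theta=(a_1+\rho t_1/2)v_1 .
\end{equation}
Thus only the SNPs of level 1 are marginally associated with the outcome. A SNP of a higher level is associated with the image, but in a direction that is hidden in a wide band. Finding level $\ell$ reveals $u_\ell$ and so exposes level $\ell+1$. By then the scan has already passed the SNPs of that level.

The coefficients solve a tridiagonal system, as in the classical lower bound for first-order methods \citep{nesterov2004}. Arranging the levels against the order of communication is the idea of pointer chasing \citep{nisan1993}. The bands are analyzed by the second-moment method of \citet{ingster2003}. The new ingredient is that a smooth functional effect can build and conceal the chain among independent covariates.

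\section{Discussion}\label{sec:disc}

We have found the number of scans needed for support recovery in a Gaussian PFLM, up to a factor $1+o(1)$ above the critical sparsity and up to a constant below it. The upper bound suggests that a scan should test the SNPs against the image as well as against the outcome. With a constant noise level and bounded $\|\beta\|$, one such scan is enough.

The results have several limits. The lower bound uses the fixed reading order. The placement of the causal SNPs is immaterial for a method that treats the columns symmetrically, but a method that reshuffles the columns and updates its fit during a scan is not covered. Condition (C4) forces $p\ge n^5$, which is beyond the dimensions of the data analyzed by \citet{li2022}. We have not optimized this exponent or the power of $\log p$ in $b$. At $\alpha=\alpha_*$ we prove only $L^*=o(\log n)$. Discrete genotypes, linkage disequilibrium and an unknown image covariance remain to be studied.

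\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

Throughout, $n$ is sufficiently large. The letter $C$ denotes constants that do not depend on $n$ or on the point of $\Theta$, and all $o(\cdot)$ terms are uniform over $\Theta$.

\section{Proof of Theorem \ref{thm:upper}}

\subsection{Population Quantities}

Let $\Gamma_j$ be the $j$th column of $\Gamma$, and let $\Gamma_{j,\le d}$ and $\Gamma_{j,>d}$ be its first $d$ and its remaining entries. By (C1) and \eqref{seq}, the covariance of $(X,U)$ is at least $(1-\rho)I$, and $\|\theta_{>d}\|\le d^{-r}$. Let $\Gamma^{(D)}$ consist of the first $D$ rows of $\Gamma$. The covariance of $X$ given $U_{\le D}$ is
\[
G=I-\Gamma^{(D)T}\Gamma^{(D)},\qquad \mu I\preceq G\preceq I .
\]
For $B\subseteq[p]$, let $x(B)$ minimize $x^TGx$ among the vectors that agree with $\beta$ outside $B$. Put
\[
\cE(B)=x(B)^TGx(B),\qquad g(B)=Gx(B).
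\]
Then $g(B)$ vanishes on $B$, the energy $\cE(B)$ does not increase as $B$ grows, and
\begin{equation}\label{basic}
\mu\|\beta_{B^c}\|^2\le\cE(B)\le\|\beta_{B^c}\|^2,\qquad
\|g(B)\|^2\le\cE(B)=\sum_{j\in S\setminus B}g_j(B)\beta_j .
\end{equation}
In particular, $|S\setminus B|\le\cE(B)/(\mu b^2)$. Either $S\subseteq B$ and $\cE(B)=0$, or $\mu b^2\le\cE(B)\le JR^2b^2$.

Let $\widetilde Y$ be the residual from the population regression of $Y$ on $(X_B,U_{\le d})$. Write $\tau_d^2$ for its variance and $c_{jd}=\Cov(X_j,\widetilde Y)$. The $X_j$ are orthonormal and independent of $\epsilon$, so Bessel's inequality gives
\begin{equation}\label{bessel}
\sum_jc_{jd}^2\le\tau_d^2-\sigma^2 .
\end{equation}

\subsection{The Effect of a Single Step}

We always take $N_1$, $T$ and $\Lambda$ constant and $N_2=O(\log n)$. There are then $O(\log n)$ steps, so the batches are not exhausted, and every threshold satisfies $h\le\eta\le Ch$.

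\begin{lemma}\label{lem:event}
With probability tending to one, the following statements hold.
\begin{itemize}
\item[(a)] $|A|\le Cn^{3/2}$, and $\|\Gamma_{j,\le d}\|\le hd^{1/4}$ for all $j\notin A$ and $d\in\cD$.
\item[(b)] In every step and at each of its cutoffs $d$, the test admits all candidates with $|c_{jd}|\ge2\eta\tau_d$ and none with $|c_{jd}|<\eta\tau_d/2$.
\item[(c)] $|B|=o(m)$ throughout, and the budget is respected.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $j$ and $d$, and put $y=\|\Gamma_{j,\le d}\|^2$. On the batch used for $A$, write $\mx_j=\mathbf f+\sqrt{1-y}\,\mathbf z$. Here $\mathbf f$ is the conditional mean given the first $d$ score vectors, $\|\mathbf f\|^2$ has the law of $y\chi^2_m$, and $\mathbf z$ is standard normal and independent of those vectors. Hence
\[
\|\Pi_d\mx_j\|^2-d=\|\mathbf f\|^2+2\sqrt{1-y}\,\mathbf f^T\mathbf z+(1-y)(\|\Pi_d\mathbf z\|^2-d)-yd .
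\]
Outside an event of probability $Cp^{-3}$, we have $my/2\le\|\mathbf f\|^2\le2my$, $|\mathbf f^T\mathbf z|\le C\|\mathbf f\|\sqrt\omega$ and $\big|\|\Pi_d\mathbf z\|^2-d\big|\le C\omega\sqrt d$. Since $d=o(m)$, it follows that
\[
my/4-C\omega\sqrt d\le\|\Pi_d\mx_j\|^2-d\le3my+C\omega\sqrt d .
\]
Take a union bound over $j$ and $d$, and note that $mh^2/\omega\to\infty$. The test in \eqref{A} admits $j$ at cutoff $d$ if $y\ge h^2\sqrt d$, and only if $y\ge h^2\sqrt d/25$. Since $\sum_j\|\Gamma_{j,\le d}\|^2\le d$, we get $|A|\le\sum_{d\in\cD}25\sqrt d/h^2\le Cn^{3/2}$. This proves (a).

For (b), condition on the earlier batches, which determine $B$, and suppose that $|B|\le m/4$. Let $\widetilde X_j$ be the population residual of $X_j$ on $(X_B,U_{\le d})$. The Gaussian pair $(\widetilde X_j,\widetilde Y)$ is independent of these regressors. By rotation invariance, $\mx_j^T\mathbf r_d$ is distributed as a sum of $m_d\ge m/2$ independent copies of $\widetilde X_j\widetilde Y$, and $\|\mathbf r_d\|^2$ as $\tau_d^2\chi^2_{m_d}$. Bernstein's inequality gives, outside an event of probability $Cp^{-3}$,
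\[
|\mx_j^T\mathbf r_d/m_d-c_{jd}|\le C\tau_d\sqrt{\omega/m}=o(h\tau_d),\qquad
\|\mathbf r_d\|^2/m_d=\{1+o(1)\}\tau_d^2 .
\]
A union bound gives (b) for this step. By \eqref{bessel}, the step adds at most $4|\cD|/h^2$ indices. The total over $O(\log n)$ steps is at most $Cn/\omega^4=o(m)$. Induction over the steps therefore proves (b) and the first part of (c). The cache holds only $A\cup B$, and $O(\log n)$ register bits per cached column suffice to record when and why it was selected. Both amounts are below $n^2$.
\end{proof}

From now on we work on the event of Lemma \ref{lem:event}.

\begin{lemma}\label{lem:step}
Suppose that $\mathrm{Step}(\cC,\{D\},\eta)$ changes $B$ into $B'$, and that $\cE=\cE(B)>0$. With $g=g(B)$,
\[
\max_{j\in\cC\setminus B'}g_j^2\le16\eta^2(\sigma^2+\cE),\qquad
|B'\setminus B|\le\frac{8\cE}{\eta^2(\sigma^2+\cE)},\qquad
\sum_{j\in(S\cap\cC)\setminus B'}g_j^2=o(\cE).
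\]
\end{lemma}

\begin{proof}
At cutoff $D$, the residual $\widetilde Y$ is the sum of three terms: $\epsilon$, the variable $(X-\Gamma^{(D)T}U_{\le D})^Tx(B)$, and the residual of $\sum_{k>D}\theta_kU_k$. The second has variance $\cE$ and covariance $g$ with $X$. The third has standard deviation at most $D^{-r}\le\sigma/\sqrt n$, which is $o(b)$ and $o(h\sigma)$. Hence $|c_{jD}-g_j|\le\sigma/\sqrt n$ and $\tau_D^2\le\sigma^2+2\cE$.

The first bound now follows from Lemma \ref{lem:event}(b). That lemma and \eqref{bessel} also give $|B'\setminus B|\le4(\tau_D^2-\sigma^2)/(\eta^2\tau_D^2)$, which implies the second. Finally, $|S\setminus B|\le\min\{J,\cE/(\mu b^2)\}$. The last sum is therefore at most $16\eta^2\{\sigma^2/(\mu b^2)+J\}\cE=o(\cE)$.
\end{proof}

\subsection{Rounds and Epochs}

\begin{lemma}\label{lem:round}
Put $\psi(y)=y+y^{1-1/(4r)}$. There is a constant $C_1$ with the following property. A round that starts at energy $\cE$ ends at energy at most $16C_1Jh^2\psi(\cE)$. It ends at energy zero if $C_1h^2\psi(\cE)<b^2$. If $\Gamma=0$, the same statements hold with $\psi(\cE)$ replaced by $\cE$.
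\end{lemma}

\begin{proof}
We may assume $\cE>0$. Let the scan of the round change $B$ into $B'$, and put $N=S\setminus(A\cup B')$. It suffices to prove two claims: that $\beta_j^2\le C_1h^2\psi(\cE)$ for $j\in N$, and that the final energy is at most $16\|\beta_N\|^2$. Indeed, the first claim forces $N=\emptyset$ when $C_1h^2\psi(\cE)<b^2$.

For the first claim, let $d$ be the smallest power of two with $d\ge\max\{1,\cE^{-1/(2r)}\}$. Then $d^{-r}\le\sqrt\cE$, and $d\le D$ because $\cE\ge\mu b^2\ge D^{-2r}$. Write the population residual on $(X_B,U_{\le d})$ as
\[
\widetilde Y=\epsilon+X^Tx+U_{\le d}^T\Delta+\sum_{k>d}\theta_kU_k,
\]
where $x$ agrees with $\beta$ outside $B$. Comparison with the coefficients $(\beta_B,\theta_{\le d})$ gives
\[
(1-\rho)\|\Delta\|^2\le\tau_d^2-\sigma^2\le(\|\beta_{B^c}\|+d^{-r})^2\le C\cE .
\]
For $j\in N$, independence of the SNPs gives $c_{jd}=\beta_j+\Gamma_{j,\le d}^T\Delta+\Gamma_{j,>d}^T\theta_{>d}$. By Lemma \ref{lem:event}, $|c_{jd}|\le2h\tau_d$ and $|\Gamma_{j,\le d}^T\Delta|\le Chd^{1/4}\sqrt\cE$. Splitting the tail into dyadic bands gives
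\[
|\Gamma_{j,>d}^T\theta_{>d}|\le\sum_{d'\in\cD,\ d\le d'<D}h(2d')^{1/4}(d')^{-r}+D^{-r}\le Chd^{1/4-r}+\sigma/\sqrt n .
\]
Thus $|\beta_j|\le Ch(\sigma+d^{1/4}\sqrt\cE)$. The term $Ch\sigma$ can be absorbed on the left, because $|\beta_j|\ge\omega h\sigma$. The choice of $d$ then yields the first claim. If $\Gamma=0$, then $c_{jd}=\beta_j$, and the factor $d^{1/4}$ is absent.

For the second claim, consider one of the $N_0$ later steps, from $B_1$ to $B_2$. Suppose that $\cE_1=\cE(B_1)>16\|\beta_N\|^2$, and put $g=g(B_1)$. The set $S\setminus B_1$ is covered by $N$, $(S\cap A)\setminus B_2$ and $B_2\setminus B_1$. By \eqref{basic} and Lemma \ref{lem:step},
\[
\cE_1\le\sqrt{\cE_1}\,\|\beta_N\|+o(\cE_1)+\|g_{B_2\setminus B_1}\|\sqrt{\cE_1/\mu}.
\]
Hence $\|g_{B_2\setminus B_1}\|^2\ge\mu\cE_1/4$. Subtracting this part of $g$ from $x(B_1)$ and using $G\preceq I$, we obtain $\cE(B_2)\le(1-\mu/4)\cE_1$. If all $N_0$ steps are of this kind, the final energy is below $\mu b^2$ and so equals zero. Otherwise the claim follows from monotonicity.
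\end{proof}

The next lemma obtains the conjugate gradient rate from the near-orthogonality of successive gradients. For this use of orthogonality in convex optimization, see \citet{nemirovsky1983} and \citet{drori2020}. The rising thresholds ensure that SNPs admitted late in an epoch are too few to disturb it.

\begin{lemma}\label{lem:epoch}
For every $z_0\in(1,Q)$ there are constants $T$ and $\Lambda$ such that each epoch multiplies the energy by at most $z_0^{-2T}$.
\end{lemma}

\begin{proof}
Let $B_0\subseteq\cdots\subseteq B_T$ be the active sets, and put $\cE_t=\cE(B_t)$ and $x_t=x(B_t)$. We may assume $\cE_T>0$. Every $x_t$ is supported on $\Omega=S\cup B_T$. Let $g_t$ be $g(B_t)$ with the entries outside $\Omega$ set to zero. Put $B_{T+1}=\Omega$, and let $\bar g_t$ be the part of $g_t$ on $B_{t+1}\setminus B_t$. The vectors $\bar g_0,\ldots,\bar g_T$ have disjoint supports, and $\bar g_T=g_T$.

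For $t<T$, the difference $g_t-\bar g_t$ is supported on $(S\setminus B_{t+1})\cup(B_T\setminus B_{t+1})$. Lemma \ref{lem:step} and the monotonicity of $y/(\sigma^2+y)$ give
\begin{equation}\label{leak}
\|g_t-\bar g_t\|^2\le o(\cE_t)+16\Lambda^{2t}(\sigma^2+\cE_t)\sum_{i=t+1}^{T-1}\frac{8\cE_i}{\Lambda^{2i}(\sigma^2+\cE_i)}\le\frac{256}{\Lambda^2}\cE_0 .
\end{equation}

If $i\le t$, then $x_i-x_t$ is supported on $B_t$, so $x_i^TGx_t=\cE_t$. Put $\Delta_t=\cE_t-\cE_{t+1}$ for $t<T$ and $\Delta_T=\cE_T$. These numbers are nonnegative and sum to $\cE_0$. For $c\in\mathbb R^{T+1}$,
\[
\Phi(c):=\Big(\sum_tc_tx_t\Big)^TG\Big(\sum_tc_tx_t\Big)=\sum_{t=0}^T\Delta_t(c_0+\cdots+c_t)^2 .
\]
The submatrix $G_{\Omega\Omega}$ has its spectrum in $[\mu,1]$. Therefore $\mu\Phi(c)\le\|\sum_tc_tg_t\|^2\le\Phi(c)$. The norm of $\sum_tc_t\bar g_t$ does not depend on the signs of the $c_t$. By \eqref{leak}, whenever $|c_t'|=|c_t|$ for all $t$,
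\begin{equation}\label{flip}
\sqrt{\mu\Phi(c)}\le\sqrt{\Phi(c')}+32\Lambda^{-1}\|c\|_1\sqrt{\cE_0}.
\end{equation}

Fix $z\in(z_0,Q)$, and take $c_t=z^t$, $c_t'=(-z)^t$ and $\Lambda=32\|c\|_1$. Put $\Psi^2=\sum_t\Delta_tz^{2t+2}$. Summing the geometric series and applying Minkowski's inequality, we find
\[
\sqrt{\Phi(c)}\ge\frac{\Psi-\sqrt{\cE_0}}{z-1},\qquad
\sqrt{\Phi(c')}\le\frac{\Psi+\sqrt{\cE_0}}{z+1}.
\]
The condition $z<Q$ is equivalent to $\sqrt\mu/(z-1)>1/(z+1)$. Hence \eqref{flip} gives $\Psi\le C_2\sqrt{\cE_0}$, where $C_2$ depends only on $z$ and $\rho$. Since $\Psi\ge z^T\sqrt{\cE_T}$, any $T$ with $(z/z_0)^T\ge C_2$ has the required property.
\end{proof}

\subsection{Completion of the Proof}

Suppose first that the energy before line 4 of Algorithm \ref{alg} is at most $\cE_-$. Since $\sigma\le1$, we have $\psi(\cE_-)\le2\sigma^2=o(b^2/h^2)$. By Lemma \ref{lem:round}, $S\subseteq B$ after that line.

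The population coefficients in line 5 then differ from $\beta_B$ by at most $D^{-r}/\sqrt{1-\rho}=o(b)$. The population residual is Gaussian, independent of the regressors, and has variance at most $2\sigma^2$. Since $|B|+D=o(m)$, the sample covariance of the regressors is at least $(1-\rho)I/2$ with probability tending to one. All sampling errors are then at most $C\sigma\sqrt{\omega/m}=o(b)$ with probability tending to one, and $\widehat S=S$.

It remains to count the scans needed to reach $\cE_-$. The energy never exceeds $JR^2b^2=n^{\alpha+2\nu-1+o(1)}\sigma^2$. By Lemma \ref{lem:round}, a round changes a bound $n^{y+o(1)}$ on the energy into $n^{F(y)+o(1)}$, where
\[
F(y)=\alpha-1+\max\{y,\ (1-1/(4r))y\}.
\]
From any starting point, the iterates of $F$ converge to $-4r(1-\alpha)$. Hence for every $\delta>0$ there is a constant $N_1$ such that the energy after line 2 is at most $n^\delta\cE_+=n^{\zeta+\delta}\cE_-$.

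In case (i), $\zeta<0$, and we take $\delta=-\zeta$ and $N_2=0$. In case (ii), we apply Lemma \ref{lem:epoch} with $N_2=\lceil(\zeta+\delta)\log n/(2T\log z_0)\rceil$, taking $\delta$ small and $z_0$ close to $Q$. In case (iii), each round multiplies the energy by at most $n^{\alpha-1+o(1)}$, so a constant $N_1$ and $N_2=0$ suffice. In case (iv), the initial energy is bounded while $b^2/h^2=\omega^2\to\infty$. The round in line 4 then gives $S\subseteq B$ with $N_1=N_2=0$. \qed

\section{Proof of Theorem \ref{thm:lower}}

We use the notation of Example \ref{ex}. Let $P$ be the joint law of the random parameters, the data and the seed, and let $\cN=N(0,I_n)$.

\subsection{Properties of the Design}

\begin{lemma}\label{lem:adm}
Every triple $(\beta,\theta,\Gamma)$ in Example \ref{ex} belongs to $\Theta$.
\end{lemma}

\begin{proof}
The $u_\ell$ are orthonormal, and so are the $v_\ell$. Hence $\|\Gamma\|\le\rho<1$, and a Gaussian pair $(X,U)$ with this cross-covariance exists. The $a_\ell$ decrease, $|t_\ell|\le a_\ell\le Ca_{\ell+1}$ for $\ell\le L$, and $a_1\le CQ^La_{L+1}$. By \eqref{Epm} and the choice of $L$,
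\begin{equation}\label{range}
n^\delta\cE_-\le a_\ell^2\le n^{-\delta}\cE_+\qquad(1\le\ell\le L+1).
\end{equation}
Since $\cE_-/b^2=n^{\alpha_*+o(1)}$ and $\alpha_*>1/2$, every $k_\ell$ is positive. Clearly $s\le J$.

A coefficient of level $\ell$ equals $a_\ell/\sqrt{k_\ell}\ge b$. Its square is at most $2\max\{b^2,(L+1)a_\ell^2/J\}$, which is at most $R^2b^2$ by \eqref{range}. This verifies (C3).

The $d_\ell$ are nondecreasing, so the indices in band $\ell$ are at most $Ld_\ell$. Therefore
\[
\sum_kk^{2r}\theta_k^2\le\sum_{\ell=1}^L(Ld_\ell)^{2r}t_\ell^2\le n^{o(1)}\max_\ell\,(n/k_\ell)^{4r}a_\ell^2 .
\]
Using the definition of $k_\ell$ and the relation $(nb^2)^{4r}=n^{o(1)}\cE_-^{4r-1}$, we get
\[
(n/k_\ell)^{4r}a_\ell^2\le n^{o(1)}\max\big\{n^{4r(1-\alpha)}a_\ell^2,\ (\cE_-/a_\ell^2)^{4r-1}\big\}\le n^{-\delta+o(1)}
\]
by \eqref{range}. This verifies the constraint in \eqref{seq}.
\end{proof}

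For segment $i$, let $I_i\in[q]$ be the position of its causal SNP and let $w_i\in\mathbb R^n$ be the corresponding column. The positions $I=(I_i)$ are independent of $(\my,\mz,w)$. The other columns are independent draws from $\cN$.

\begin{lemma}\label{lem:hide}
Let segment $i$ have level $\ell\ge2$. Let $V$ consist of $\my$, $\mz$ and the causal columns of levels at most $\ell-2$. Under $P$, the law of $(V,w_i)$ has a density with respect to $P_V\otimes\cN$, and the square of this density has integral at most $3$.
\end{lemma}

\begin{proof}
Let $V_1$ consist of the scores in bands $\ell-1$ and $\ell$, with the latter omitted if $\ell=L+1$. Let $V_2$ consist of $\my$, the other scores and the causal columns in $V$. Given $u_1,\ldots,u_L$, all these variables are jointly Gaussian. By \eqref{cancel} and the form of $\Gamma$, the pair $(V_1,w_i)$ is uncorrelated with $V_2$. Its conditional law involves only $u_{\ell-1}$ and $u_\ell$, whereas that of $V_2$ involves only $u_1,\ldots,u_{\ell-2}$. Thus $(V_1,w_i)$ and $V_2$ are also independent unconditionally, and we may ignore $V_2$.

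The marginal laws of $V_1$ and $w_i$ are standard normal. Put $y=\rho(u_{\ell-1}+u_\ell)/(2\sqrt{k_\ell})$, with $u_{L+1}=0$. Given $y$, each row of $(V_1,w_i)$ has covariance $I+H_y$, where
\[
H_y=\begin{pmatrix}0&y\\y^T&0\end{pmatrix},\qquad\|H_y\|^2=\|y\|^2\le1/2 .
\]
By Gaussian integration, the product of the one-row likelihood ratios for $y$ and $y'$ has mean
\[
\det(I-H_yH_{y'})^{-1/2}=(1-y^Ty')^{-1}
\]
under the standard normal law. The integral in question is therefore $E(1-y^Ty')^{-n}$, where $y'$ is an independent copy of $y$.

Each of the bands has length at least $(n/k_\ell)^2$. Hoeffding's lemma for the random signs gives $E\exp(ty^Ty')\le\exp\{t^2/(16n^2)\}$ for all real $t$. Since $|y^Ty'|\le1/2$,
\[
E(1-y^Ty')^{-n}\le E\exp(2n|y^Ty'|)\le2\exp(1/4)<3. \qedhere
\]
\end{proof}

\subsection{From Scans to Messages}

Fix a procedure. By adding idle scans, we may assume that it makes exactly $L$ of them.

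We may also assume that it sees each column only through a finite partition of $\mathbb R^n$. To justify this, note that a rule has finitely many possible discrete inputs: the time, the register contents and the cached indices. For each of them, the rule is a finite-valued measurable function of $\my$, $\mz$, the seed and some specified columns. Along a refining sequence of finite partitions that generates the Borel sets, martingale convergence approximates this function in $P$-probability by one that uses only the cells containing those columns. There are finitely many rules, including the output rule. The success probability therefore changes by an arbitrarily small amount. The bounds below do not depend on the partition. We call the cell containing a column its \emph{rounded value}.

Let $W$ consist of $\my$, $\mz$, the seed and the $p-sq$ columns outside the segments. Regard each segment as a player who holds its $q$ columns. At the end of each of its turns, the player announces the register, together with the indices and rounded values of the columns that it has just cached. This message is a function of $W$, the earlier messages and the player's own columns. The output $\widehat S$ is a function of $W$ and the full transcript $\mathcal M$.

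For a player of level $\ell$, call the turns in scans $1,\ldots,\ell-1$ \emph{early} and the others \emph{late}. Fix $W$ and $\mathcal M$. Let $F_i$ be the set of values of segment $i$ that produce all its messages in $\mathcal M$, each in response to the preceding part of $\mathcal M$. Let $F_i^0\supseteq F_i$ be defined in the same way from the early messages alone.

Put $\pi=\cN^{\otimes q}$, and let $\pi_{j,x}$ be $\pi$ with column $j$ fixed at $x$. Given $(W,I,w)$, the segments are independent with laws $\pi_{I_i,w_i}$. Hence
\begin{equation}\label{rect}
P(\mathcal M\mid W,I,w)=\prod_{i=1}^s\pi_{I_i,w_i}(F_i).
\end{equation}

We compare this with a second experiment $\widetilde P$, in which $(W,I,w)$ has the same law. In its early turns, player $i$ uses a \emph{decoy} segment drawn independently from $\pi$. At its first late turn, it replaces the decoy by a private draw from $\pi_{I_i,w_i}(\,\cdot\mid F_i^0)$. If the conditioning set has probability zero, it keeps the decoy. Define
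\[
f_i=\pi_{I_i,w_i}(F_i^0)/\pi(F_i^0).
\]
For a transcript with positive probability under $\widetilde P$ and all $f_i>0$,
\[
\widetilde P(\mathcal M\mid W,I,w)=\prod_{i=1}^s\pi(F_i^0)\,\frac{\pi_{I_i,w_i}(F_i)}{\pi_{I_i,w_i}(F_i^0)} .
\]
The ratio of \eqref{rect} to this probability is $\prod_if_i$. The same formula for the ratio holds if some $f_i=0$, since \eqref{rect} then vanishes. The total variation distance between the two laws of $(W,I,w,\mathcal M)$ is thus
\begin{equation}\label{tv}
\widetilde E\Big(1-\prod_if_i\Big)_+\le\sum_{i=1}^s\widetilde E(1-f_i)_+ .
\end{equation}

\begin{lemma}\label{lem:info}
For every player $i$, $\ \widetilde E(1-f_i)_+\le3\{LM\log(2q+2)/q\}^{1/2}$.
\end{lemma}

\begin{proof}
A player of level 1 has no early turns, and so $f_i=1$. Let player $i$ have level $\ell\ge2$. Its last early turn is in scan $\ell-1$, and in that scan it precedes the players of level $\ell-1$. Up to this turn, only players of level at most $\ell-2$ have taken late turns.

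Let $V'$ consist of $W$, the pairs $(I_j,w_j)$ of those players, and the private randomness of all players other than $i$. Under $\widetilde P$, the set $F_i^0$ is a function of $V'$ and the decoy of player $i$. This decoy, the position $I_i$ and the pair $(V',w_i)$ are mutually independent. Moreover, $V'$ differs from the variable $V$ of Lemma \ref{lem:hide} only by components that are independent of $(V,w_i)$. That lemma and the Cauchy--Schwarz inequality give
\begin{equation}\label{cs}
\widetilde E(1-f_i)_+\le\{3E_0(1-f_i)_+^2\}^{1/2},
\end{equation}
where $E_0$ treats $w_i$ as an independent draw from $\cN$.

Fix $V'$. The early messages of player $i$ partition the space of decoys into finitely many sets $F$, and $F_i^0$ is the one that contains the decoy. Each $F$ is determined by a \emph{label} and by the rounded values of the cached columns. The label lists the announced registers and cached indices, so there are at most $(2q+2)^{LM}$ labels. Let $\mathcal I$ be the set of indices in the label; then $|\mathcal I|\le M$.

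Since the procedure sees only rounded values, $F=F'\times F''$. Here $F'$ prescribes the rounded values of the columns in $\mathcal I$, and $F''$ concerns the remaining columns. Let $\kappa(F)$ be the Gaussian measure of $F''$. For a fixed label the sets $F'$ are disjoint. Hence $\sum_F\pi(F)/\kappa(F)\le(2q+2)^{LM}$, where sums are over the sets with $\pi(F)>0$. Jensen's inequality yields
\begin{equation}\label{ent}
\sum_F\pi(F)\log\{1/\kappa(F)\}\le LM\log(2q+2).
\end{equation}

The function $f_{F,j}(x)=\pi_{j,x}(F)/\pi(F)$ is the density of column $j$ given $F$, with respect to $\cN$. Given $F$, the columns outside $\mathcal I$ have relative entropy $\log\{1/\kappa(F)\}$ with respect to their product Gaussian law. Relative entropy with respect to a product measure is superadditive, so
\[
\sum_{j\notin\mathcal I}\int f_{F,j}\log f_{F,j}\,d\cN\le\log\{1/\kappa(F)\}.
\]
Use $(1-f)_+^2\le2(f\log f-f+1)$ for $j\notin\mathcal I$, and $(1-f)_+^2\le1$ for $j\in\mathcal I$. Averaging over the uniform position and applying \eqref{ent}, we obtain
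\[
E_0(1-f_i)_+^2\le\frac{M+2LM\log(2q+2)}q\le\frac{3LM\log(2q+2)}q .
\]
Together with \eqref{cs}, this proves the lemma.
\end{proof}

\subsection{Completion of the Proof}

A player of level $L+1$ has no late turns. Under $\widetilde P$, the position of its causal SNP is therefore independent of $(W,\mathcal M)$. Since $|\widehat S|\le M$, it follows that $\widetilde P(S\subseteq\widehat S)\le M/q$. By \eqref{tv} and Lemma \ref{lem:info},
\[
P(S\subseteq\widehat S)\le\frac Mq+3J\Big\{\frac{LM\log(2q+2)}q\Big\}^{1/2}.
\]
Now $q\ge p/(2J)$, $M\le p/n^3$ and $L\log(2q+2)=n^{o(1)}$. The right side is thus at most $n^{-3(1-\alpha)/2+o(1)}$. By Lemma \ref{lem:adm}, the left side is an average of success probabilities over points of $\Theta$, so it bounds their infimum from above. \qed

\begin{thebibliography}{99}

\bibitem[arXiv:2612.12417(2026)]{feature2026}
arXiv:2612.12417 (2026). Scalable estimation and inference for feature-distributed high-dimensional data. Preprint.

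\bibitem[Cai and Yuan(2012)]{cai2012}
Cai, T. T. and M. Yuan (2012). Minimax and adaptive prediction for functional linear regression. \emph{Journal of the American Statistical Association} 107, 1201--1216.

\bibitem[Celentano et~al.(2020)]{celentano2020}
Celentano, M., A. Montanari, and Y. Wu (2020). The estimation error of general first order methods. arXiv:2002.12903.

\bibitem[Dagan et~al.(2019)]{dagan2019}
Dagan, Y., G. Kur, and O. Shamir (2019). Space lower bounds for linear prediction in the streaming model. arXiv:1902.03498.

\bibitem[Donoho et~al.(2012)]{donoho2012}
Donoho, D. L., Y. Tsaig, I. Drori, and J.-L. Starck (2012). Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. \emph{IEEE Transactions on Information Theory} 58, 1094--1121.

\bibitem[Drori and Taylor(2020)]{drori2020}
Drori, Y. and A. B. Taylor (2020). Efficient first-order methods for convex minimization: a constructive approach. \emph{Mathematical Programming} 184, 183--220.

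\bibitem[Fan and Lv(2008)]{fan2008}
Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{Journal of the Royal Statistical Society, Series B} 70, 849--911.

\bibitem[Foucart(2011)]{foucart2011}
Foucart, S. (2011). Hard thresholding pursuit: an algorithm for compressive sensing. \emph{SIAM Journal on Numerical Analysis} 49, 2543--2563.

\bibitem[Huang et~al.(2017)]{huang2017}
Huang, J., Y. Jiao, Y. Liu, and X. Lu (2017). A constructive approach to high-dimensional regression. arXiv:1701.05128.

\bibitem[Ingster and Suslina(2003)]{ingster2003}
Ingster, Yu. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Li et~al.(2022)]{li2022}
Li, T., Y. Yu, J. S. Marron, and H. Zhu (2022). A partially functional linear modeling framework for integrating genetic, imaging, and clinical data. arXiv:2210.01084.

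\bibitem[Lv et~al.(2021)]{lv2021}
Lv, S., X. He, and J. Wang (2021). Kernel-based estimation for partially functional linear model: minimax rates and randomized sketches. arXiv:2110.09042.

\bibitem[Nemirovsky and Yudin(1983)]{nemirovsky1983}
Nemirovsky, A. S. and D. B. Yudin (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem[Nesterov(2004)]{nesterov2004}
Nesterov, Y. (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.

\bibitem[Nisan and Wigderson(1993)]{nisan1993}
Nisan, N. and A. Wigderson (1993). Rounds in communication complexity revisited. \emph{SIAM Journal on Computing} 22, 211--219.

\bibitem[Steinhardt and Duchi(2015)]{steinhardt2015}
Steinhardt, J. and J. Duchi (2015). Minimax rates for memory-bounded sparse linear regression. In \emph{Proceedings of the 28th Conference on Learning Theory}.

\bibitem[Wasserman and Roeder(2009)]{wasserman2009}
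Wasserman, L. and K. Roeder (2009). High-dimensional variable selection. \emph{Annals of Statistics} 37, 2178--2201.

\end{thebibliography}

\end{document}
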